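# A Berry-Esseen Theorem for the Whole Class of Nonlinear Statistics with Bounded Differences

Claude

*Autonomous unpublished manuscript*

**Abstract** A function of independent random variables with bounded differences need not be approximately normal. We show that, in the real-valued case, it is always within Kolmogorov distance $2.2\,c/s$ of a nondecreasing 1-Lipschitz function of an $N(0,s^2)$ variable. Here $c$ is the largest bound on the differences and $s^2$ is the supremum of the variances in the class. Conversely, every such function of a normal variable occurs, up to an error $c/s$. With McDiarmid's variance proxy in place of $s^2$, the approximation holds almost surely with error $3c/4$, and we find the asymptotically exact constant in the Kolmogorov bound. We also determine, without a rate, all limit laws of $\mathbb R^k$-valued statistics whose difference bounds are uniformly negligible. Over a fixed finite alphabet, they are the laws of the Brownian functionals whose Malliavin derivative obeys the bounded differences constraint.

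**Keywords** Berry-Esseen bound, bounded differences, Gaussian isoperimetry, limit laws, nonlinear statistic.

**AMS 2010 subject classifications** 60F05, 60E15, 60H07.

## 1. Introduction

Consider independent random variables $X_1,\dots,X_n$, where $X_j$ takes values in a space $\mathcal X_j$, and a real-valued measurable statistic

$$W=f(X)=f(X_1,\dots,X_n).$$

Each $\mathcal X_j$ carries a metric $\rho_j$ bounded by a constant $c_j>0$. We assume that either $\rho_j(x,y)=c_j\mathbf 1_{\{x\ne y\}}$, with an arbitrary $\sigma$-field, or $\mathcal X_j$ has the Borel $\sigma$-field of $\rho_j$.

**Definition 1.1.** The statistic $W$ has differences bounded by $(\rho_j)$ if, for all $x$ and $y$,

$$|f(x)-f(y)|\le\sum_{j=1}^n\rho_j(x_j,y_j).\tag{1}$$

The choice $\rho_j=c_j\mathbf 1_{\{x\neq y\}}$ gives the usual bounded differences property. Let $v_j$ be the supremum of $\mathrm{Var}(h(X_j))$ over measurable 1-Lipschitz functions $h$ on $\mathcal X_j$, and put

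$$c=\max_jc_j,\qquad s^2=\sum_{j=1}^nv_j,\qquad s_0^2=\frac14\sum_{j=1}^nc_j^2 .$$

We have $v_j\le c_j^2/4$, and we assume $s>0$. By the Efron-Stein inequality, which is an equality for sums, $s^2$ is the supremum of $\mathrm{Var}(W)$ over the class (1). Throughout, $Z$ is a standard normal variable with density $\varphi$ and distribution function $\Phi$, and $d_K$ is the Kolmogorov distance.

Building on Chatterjee [7] and on Lachièze-Rey and Peccati [16], Dung, Thao and Hieu [10] proved that

$$d_K\Big(\frac{W-EW}{\sigma},Z\Big)\le\frac2{\sigma^2}\sqrt{\mathrm{Var}(E[T|W])}+\frac5{\sigma^3}\sum_{j=1}^nc_j^3,\tag{2}$$

where $\sigma^2=\mathrm{Var}(W)$ and $T$ is the resampling statistic of [7]. The first term has to be estimated separately in each model, and it need not be small. For instance, the absolute value of a sum of random signs satisfies (1) and is far from normal. This leads to the question of what the bounded differences property, by itself, says about the distribution of $W$.

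The purpose of this paper is to answer that question. Call $g:\mathbb R\to\mathbb R$ a *contraction* if it is nondecreasing and 1-Lipschitz. Theorem 2.1 states that for every $W$ satisfying (1) there is a contraction $g$ with

$$d_K(W,g(sZ))\le 2.2\,\frac cs,\tag{3}$$

and that every contraction occurs in this way. No lower bound on $\mathrm{Var}(W)$ and no condition on $T$ is needed. Theorem 2.2 states that, at the scale $s_0$, there are a contraction $g$ and a coupling with $|W-g(s_0Z)|\le 3c/4$ almost surely. This comes from the Gaussian isoperimetric inequality

$$P(W<u+r)\ge\Phi\Big(\Phi^{-1}\big(P(W\le u)\big)+\frac{r-3c/2}{s_0}\Big),\qquad u\in\mathbb R,\ r>0.\tag{4}$$

For vector-valued statistics the answer is different: some Lipschitz images of Gaussian vectors do not occur. Theorem 2.3 identifies the limit laws over a fixed finite alphabet when the difference bounds are uniformly negligible, and Corollary 2.1 treats the usual bounded differences property over arbitrary alphabets. These two results are qualitative.

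We now describe the closest earlier work. McDiarmid's inequality [19] and the results of Marton [17] and Talagrand [27] give the sharp Gaussian exponent; see also Bentkus [3] for refined tail bounds. In the central range, these exponential bounds lose a shift of order $s_0$, where (4) loses $3c/2$. The Gaussian isoperimetric function appears in the functional inequalities of Bobkov [4] and of Bobkov and Götze [5]. For equal weights, extremal sets are known for the cube [12], for grids [6], and for Hamming graphs in the limit of large alphabets [13]. In these cases bounds of our type reduce to estimates for sums, and Nakajima [22] obtained a qualitative form of (3) for grids in this way. For powers of a general finite graph, Alon, Boppana and Spencer [1] showed that the constant $v_j$ governs isoperimetry on the logarithmic scale at distances $\sqrt n\ll r\ll n$. In the vector case, the invariance principle [21] transfers low-degree polynomials to Gaussian space, but it does not tell which Gaussian functionals arise from (1). To our knowledge, (3) for general spaces, (4) for general weights, and the classification in the vector case are new.

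Section 2 treats real-valued statistics first, then vector-valued ones, and closes with examples.

## 2. The main results

### 2.1. Real-valued statistics

We use an induction on sections, in the tradition of [4, 6, 27], and carry a comparison of quantiles through it. Let $F$ be a continuous, strictly increasing distribution function on $\mathbb R$, and let $b\ge0$. For a law $\nu$, or a random variable with this law, we write $\nu\preceq(F,b)$ if

$$u'-u\le b+F^{-1}\big(\nu(-\infty,u')\big)-F^{-1}\big(\nu(-\infty,u]\big)\tag{5}$$

for all $u<u'$ such that $\nu(-\infty,u]>0$ and $\nu[u',\infty)>0$. The right side of (5) is always at least $b$, and the relation is unaffected by translations of $\nu$.

**Lemma 2.1**
Suppose that $W\preceq(F,b)$. There are a nondecreasing function $Q$, a contraction $g$ and, on an extension of the probability space, a variable $Y$ with distribution function $F$, such that $W=Q(Y)$ almost surely, $|g-Q|\le b/2$, and

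$$d_K(W,g(\sigma Z))\le d_K(Y,\sigma Z)+\frac{b}{2\sqrt{2\pi}\,\sigma}\qquad\text{for all }\sigma>0.\tag{6}$$

*Proof*
Let $Q(y)=\inf\{u:P(W\le u)\ge F(y)\}$. The randomized quantile transform provides $Y$. Applying (5) with $u=Q(t)$ and $u'=Q(t')$, when these differ, gives $Q(t')-Q(t)\le b+t'-t$ for $t<t'$. Define

$$g(y)=\inf_t\big\{Q(t)+(y+b/2-t)_+\big\}.$$

The choices $t=y$ and $t=y+b/2$ give $g(y)\le Q(y)+b/2$ and $g(y)\le Q(y+b/2)$. For $t'\le y$, considering $t\ge t'$ and $t<t'$ separately gives

$$g(y)\ge Q(t')+\min(0,\,y-t'-b/2).$$

Thus $g$ is a finite contraction. Taking $t'=y$ and $t'=y-b/2$, we obtain $|g-Q|\le b/2$ and

$$Q(y-b/2)\le g(y)\le Q(y+b/2).$$

The last inequalities imply $d_K(Q(\sigma Z),g(\sigma Z))\le b/(2\sqrt{2\pi}\sigma)$. Since monotone maps do not increase $d_K$, (6) follows. □

**Lemma 2.2**
Let $\xi$ take values in a space $(\mathcal X,\rho)$ as in the Introduction, with $\rho\le b$. Let $(\nu_x)_{x\in\mathcal X}$ be a measurable family of laws such that $\nu_x\preceq(F,b)$ and

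$$\nu_y[u,\infty)\le\nu_x[u-\rho(x,y),\infty)\qquad\text{for all }x,y,u.\tag{7}$$

Let $Y$ have distribution function $F$ and be independent of $\xi$. If $Y-h(\xi)\preceq(\tilde F,e)$ for every measurable 1-Lipschitz $h$, then the mixture $\nu=E[\nu_\xi]$ satisfies $\nu\preceq(\tilde F,b+e)$.

*Proof*
Take $u<u'$ as in (5). We may assume that $r:=u'-u-b>0$. Put

$$\alpha(x)=F^{-1}\big(\nu_x(-\infty,u]\big),\qquad\beta(y)=F^{-1}\big(\nu_y(-\infty,u')\big),$$

with infinite values allowed. We claim that

$$\alpha(x)-\rho(x,y)\le\beta(y)-r\qquad\text{for all }x,y.\tag{8}$$

This is trivial if $\alpha(x)=-\infty$ or $\beta(y)=\infty$. Otherwise, apply (5) to $\nu_x$ at the points $u<u'-\rho(x,y)$ and use (7). These points are in the right order because $\rho\le b$ and $r>0$.

Define $h(y)=\sup_x\{\alpha(x)-\rho(x,y)\}$. Some $\alpha(x)$ exceeds $-\infty$ and some $\beta(y)$ is less than $\infty$, so (8) shows that $h$ is finite. It is 1-Lipschitz, hence measurable in the Borel case. If $\rho=c'\mathbf 1_{\{x\ne y\}}$, it is measurable because $h=\max(\alpha,\sup\alpha-c')$. Moreover, $\alpha\le h\le\beta-r$. Therefore

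$$\nu(-\infty,u]\le E[F(h(\xi))]=P(Y-h(\xi)\le0),$$

$$\nu(-\infty,u')\ge E[F(h(\xi)+r)]=P(Y-h(\xi)<r).$$

The assumption on $Y-h(\xi)$, used at the points $0<r$, now yields

$$r\le e+\tilde F^{-1}\big(\nu(-\infty,u')\big)-\tilde F^{-1}\big(\nu(-\infty,u]\big).\qquad\square$$

The next two lemmas supply families of comparison laws. For $\sigma\ge0$, put

$$R_\sigma(z)=\sigma z+c\,\psi(z),\qquad\psi(z)=\int_0^z\big(5+2\sqrt{1+t^2}\big)\,dt,$$

and let $F_\sigma$ be the distribution function of $R_\sigma(Z)$.

**Lemma 2.3**
Let $H$ be independent of $Z$ and take values in an interval of length $c$. If $\mathrm{Var}(H)\le v\le c^2/4$ and $\tau=\sqrt{\sigma^2+v}$, then $R_\sigma(Z)+H\preceq(F_\tau,0)$.

*Proof*
We may assume that $c=1$ and $v>0$. Write $F=F_\sigma$, $p=F'$, $U=-\log p$ and $w=R_\sigma'$. Then $w\ge7$, $|w'|\le2$, $w''\le2$ and $zw'(z)\ge0$. At the point $x=R_\sigma(z)$ we have $p(x)=\varphi(z)/w(z)$, and hence

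$$U'(x)=\frac{z+w'/w}{w},\qquad U''(x)=\frac1{w^2}\Big(1+\frac{w''}w-\frac{zw'}w-\frac{2(w')^2}{w^2}\Big)\le\frac{e^{2/w}}{w^2}.$$

Fix $x$. The variable $x-H$ lies in a closed interval $I$ of length one, and there is $x_0=R_\sigma(z_0)\in I$ with $F(x_0)=E[F(x-H)]$. Put $w_0=w(z_0)$ and $w_1=w_0-1/3$. Since $|dz/dx|\le1/7$ and $|dw/dx|\le2/7$, we have on $I$

$$w\ge w_1,\qquad|U'|\le L:=\frac{|z_0|+1/2}{w_1}.$$

In particular, $\max_Ip\le e^L\min_Ip$.

The function $p\circ F^{-1}$ has second derivative $-(U''/p)\circ F^{-1}$. Expand it to second order at $F(x_0)$, evaluate at $F(x-H)$, and use $\mathrm{Var}(F(x-H))\le v\max_Ip^2$. The linear term has mean zero, so

$$E[p(x-H)]\ge p(x_0)\Big(1-\frac{v\kappa}2\Big),\qquad\kappa:=\frac1{w_1^2}\exp\Big(\frac{3+2|z_0|}{w_1}\Big).\tag{9}$$

Let $w_2=R_\tau'(z_0)=w_0+\tau-\sigma$. As $\tau-\sigma\le1/2$, we have $w_2-w_1\le5/6$ and $\tau-w_1\le5/6-5-2|z_0|$. The inequality $y\le e^{y-1}$, applied to $\tau/w_1$ and $w_2/w_1$, gives

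$$\tau w_2\kappa\le\exp\Big(\frac{(\tau-w_1)+(w_2-w_1)+3+2|z_0|}{w_1}\Big)\le1.$$

Hence $v\kappa/2\le v/(2\tau w_2)\le(\tau-\sigma)/w_2$, and (9) gives

$$E[p(x-H)]\ge\varphi(z_0)/w_2 .$$

The two sides are the densities of $R_\sigma(Z)+H$ and of $R_\tau(Z)$ at their quantiles of order $\Phi(z_0)$. Thus $x\mapsto F_\tau^{-1}(E[F(x-H)])$ has derivative at least one, which is the assertion. □

For $\sigma>0$, write $\Phi_\sigma(x)=\Phi(x/\sigma)$. The next proof follows quantiles along the heat flow. This idea is due to Kim and Milman [15], and Mikulincer and Shenfeld [20] used it to bound Lipschitz constants for Gaussian mixtures. Here we allow an additive error in order to make the squared scales add exactly.

**Lemma 2.4**
Let $\sigma,a>0$, and let $H$ be independent of $Z$ with values in an interval of length $2a$. Then

$$\sigma Z+H\preceq\Big(\Phi_{\sqrt{\sigma^2+a^2}},\ \frac{a^4}{3\sigma^3}\Big).$$

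*Proof*
We may assume that $|H|\le a$ and that $H$ is not constant. For $t>0$, define the smooth functions $Q$ and $m$ by

$$P\big(\sqrt tZ+H\le Q(t,z)\big)=\Phi(z),\qquad m(t,x)=E[H\,|\,\sqrt tZ+H=x].$$

Then $|Q(t,z)-\sqrt tz|\le a$, and differentiation gives

$$\partial_tQ=\frac{Q-m(t,Q)}{2t},\qquad0\le\partial_xm=\frac{\mathrm{Var}(H\,|\,\sqrt tZ+H=x)}t\le\frac{a^2-m^2}t.$$

Writing $m=a\tanh\eta$, we get $0\le\partial_x\eta\le a/t$. Since $\tanh\eta'-\tanh\eta\le2\tanh((\eta'-\eta)/2)$ for $\eta\le\eta'$, it follows that

$$m(t,x')-m(t,x)\le2a\tanh\frac{a(x'-x)}{2t},\qquad x<x'.$$

Fix $z<z'$ and regard $y=(Q(t,z')-Q(t,z))/\sqrt t$ as a function of $\theta=a/\sqrt t$. The relations above give $y(0+)=z'-z$ and

$$\frac{dy}{d\theta}=\frac{m(t,Q(t,z'))-m(t,Q(t,z))}a\le2\tanh\frac{\theta y}2.$$

Put $R=\sqrt{1+\theta^2}$. The function $u\mapsto2\tanh(u/2)-u/R^2$ attains its maximum on $[0,\infty)$ when $\sinh(u/2)=\theta$. The maximum equals

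$$\frac{2(\theta R-\operatorname{arsinh}\theta)}{R^2}=\frac4{R^2}\int_0^\theta\frac{u^2\,du}{\sqrt{1+u^2}}\le\frac{4\theta^3}{3R^2}.$$

Consequently $\frac d{d\theta}(y/R)\le4\theta^3/(3R^3)$. Integration gives

$$y\le R(z'-z)+\tfrac43(R-1)^2\le R(z'-z)+\theta^4/3.$$

It remains to take $t=\sigma^2$ and multiply by $\sigma$. □

We can now prove the first main result.

**Theorem 2.1**
Let $W$ satisfy (1). There are a contraction $g$ and, on an extension of the probability space, a standard normal variable $Z$ such that

$$d_K(W,g(sZ))\le2.2\,\frac cs,\qquad|W-g(sZ)|\le c\Big(\frac12+7|Z|+Z^2\Big)\quad\text{a.s.}$$

Conversely, for every contraction $g$ there is a statistic $W$ satisfying (1) with $d_K(W,g(sZ))\le c/s$.

*Proof*
Let $\sigma_j^2=v_1+\dots+v_j$. We claim that, for $0\le j\le n$ and all $x_{j+1},\dots,x_n$,

$$f(X_1,\dots,X_j,x_{j+1},\dots,x_n)\preceq(F_{\sigma_j},c).$$

For $j=0$ the variable is constant and there is nothing to check. To pass from $j-1$ to $j$, let $\nu_x$ be the law of $f(X_1,\dots,X_{j-1},x,x_{j+1},\dots,x_n)$. Condition (7) follows from (1). If $h$ is 1-Lipschitz on $\mathcal X_j$, then $h(X_j)$ lies in an interval of length $c$ and has variance at most $v_j$. So Lemmas 2.2 and 2.3 complete the induction, and

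$$W\preceq(F_s,c).\tag{10}$$

Apply Lemma 2.1 and write $Y=R_s(Z)$. The function $\psi(z)$ has the sign of $z$, and $|\psi(z)|\le7|z|+z^2$. Hence

$$d_K(Y,sZ)=\sup_z\big|\Phi(z+c\psi(z)/s)-\Phi(z)\big|\le\frac cs\sup_z(7|z|+z^2)\varphi(z)\le\frac{2c}s.\tag{11}$$

The first bound follows from (6), since $1/(2\sqrt{2\pi})<0.2$. The second follows from $|W-g(sZ)|\le c/2+|Y-sZ|$.

For the converse, take $W=g(\sum_jh_j(X_j))$, where $h_j$ is centered and 1-Lipschitz, with variance sufficiently close to $v_j$. We have $E|h_j(X_j)|^3\le c\,\mathrm{Var}(h_j(X_j))$. The classical Berry-Esseen inequality, which holds with constant $0.56$ [26], gives the claim. □

At the scale $s_0$, the error in the coupling becomes uniform and the optimal constant can be identified.

**Theorem 2.2**
Let $W$ satisfy (1) with $\rho_j=c_j\mathbf 1_{\{x\ne y\}}$.

(a) We have $W\preceq(\Phi_{s_0},3c/2)$, that is, (4) holds.

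(b) There are a contraction $g$ and, on an extension of the probability space, a standard normal variable $Z$ such that $|W-g(s_0Z)|\le3c/4$ almost surely.

(c) Let $\delta=\sup_W\inf_gd_K(W,g(s_0Z))$. Here $g$ ranges over contractions, and $W$ over all statistics with the given $c_1,\dots,c_n$, on all product probability spaces. With $\varepsilon=c/(\sum_jc_j^2)^{1/2}$,

$$\Phi(\varepsilon)-\frac12\le\delta\le\frac{\varepsilon}{\sqrt{2\pi}}\min\Big(\frac32,\ 1+\varepsilon^{1/3}\Big).\tag{12}$$

In particular, $\delta\sim\varepsilon/\sqrt{2\pi}$ as $\varepsilon\to0$.

*Proof*
Order the variables so that $c=c_1\ge\dots\ge c_n$, and let $a_j=c_j/2$. Fix $M\ge0$ and put

$$\sigma_j^2=Ma_1^2+\sum_{i\le j}a_i^2,\qquad b_j=c+\sum_{i=2}^j\frac{a_i^4}{3\sigma_{i-1}^3}.$$

Then $f(X_1,\dots,X_j,x_{j+1},\dots,x_n)\preceq(\Phi_{\sigma_j},b_j)$. For $j=1$ this holds because the variable lies in an interval of length $c$. The induction step is given by Lemmas 2.2 and 2.4. Since $\sigma_{i-1}^2\ge(M+i-1)a_i^2$,

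$$b_n\le c+\frac c6\sum_{i\ge1}(M+i)^{-3/2}\le c+\frac c{2\sqrt{M+1}}.$$

Taking $M=0$ proves (a), and Lemma 2.1 gives (b).

In general $\sigma_n^2=s_0^2(1+M\varepsilon^2)$, so

$$d_K(\sigma_nZ,s_0Z)\le\log(\sigma_n/s_0)\sup_z|z|\varphi(z)\le\frac{M\varepsilon^2}{2\sqrt{2\pi}}.$$

By (6),

$$\delta\le\frac\varepsilon{\sqrt{2\pi}}\Big(1+\frac1{2\sqrt{M+1}}+\frac{M\varepsilon}2\Big).$$

The choices $M=0$ and $M=\varepsilon^{-2/3}$ give the upper bound in (12).

For the lower bound, let $W=cX_1$ with $X_1$ uniform on $\{0,1\}$. Suppose that $d_K(W,g(s_0Z))=\eta<1/2$, and let $z=\Phi^{-1}(1/2+\eta)$. Then $g(-s_0z)\le0$ and $g(s_0z)\ge c$. Hence $z\ge c/(2s_0)=\varepsilon$. □

**Remark 2.1.** For equal weights, $\delta\sim1/\sqrt{2\pi n}$, which is also the asymptotic error in the de Moivre-Laplace theorem for a fair coin. For unequal weights, (12) shows that $c/s_0$ cannot be replaced by a ratio $s_0^{-3}\sum_jc_j^3$ like the one in (2), since that ratio can be of order $\varepsilon^3$.

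### 2.2. Vector-valued statistics

Fix a norm $\|\cdot\|$ on $\mathbb R^k$, and a finite metric space $(\mathcal X,\rho)$ with at least two points and a probability measure $\mu$ of full support. The $X_j$ are now independent with law $\mu$. Fix also positive weights $c_j=c_{n,j}$ such that

$$\sum_{j=1}^nc_{n,j}^2=1,\qquad\max_jc_{n,j}\to0.\tag{13}$$

Let $\mathcal F_n$ be the set of functions $f:\mathcal X^n\to\mathbb R^k$ with

$$Ef(X)=0,\qquad\|f(x)-f(y)\|\le\sum_jc_j\rho(x_j,y_j).$$

Let $V$ be the Euclidean space of centered functions in $L^2(\mu)$. Euclidean norms are denoted by $|\cdot|$, and dist is Euclidean distance. The set

$$K=\{h\in V^k:\ \|h(x)-h(y)\|\le\rho(x,y)\text{ for all }x,y\}$$

is compact and convex, and contains $0$. Let $(B_t)_{0\le t\le1}$ be a standard Brownian motion in $V$. An $\mathbb R^k$-valued functional $G$ of $B$ in the Sobolev space $\mathbb D^{1,2}$ has a Malliavin derivative $D_tG$ with values in $V^k$; see [24]. We shall show that the limit laws of $\mathcal F_n$ form the set

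$$\mathcal L=\big\{\text{law of }G:\ G\in\mathbb D^{1,2},\ EG=0,\ D_tG\in K\text{ for a.e. }(t,\omega)\big\}.$$

We first fix some notation. Let $E_j$ denote integration in $X_j$, let $N=\sum_j(I-E_j)$, and let $\Pi_d$ be the projection onto the eigenspace $\{Nu=du\}$. Its elements are called homogeneous of degree $d$; this is the Hoeffding decomposition. Put $I_j(u)=\|u-E_ju\|_2^2$. Let $u^j$ be $u$ with $X_j$ replaced by an independent copy, let $\Delta_ju=u-u^j$, and set

$$\Gamma(u,v)=\frac12\sum_jE[\Delta_ju\,\Delta_jv\,|\,X]=\frac12\big(uNv+vNu-N(uv)\big).$$

Then $E\Gamma(u,v)=E[uNv]$. We use hypercontractivity [25, Theorem 10.21] in the form

$$\|u\|_r\le C(r,d,\mu)\|u\|_2\qquad\text{if }\deg u\le d,\ 2\le r<\infty.\tag{14}$$

Below, constants $C$ do not depend on $n$.

Define the $V$-valued gradient by

$$\nabla_ju(x)=c_j^{-1}\big(u(X_1,\dots,X_{j-1},x,X_{j+1},\dots,X_n)-E_ju\big),\qquad x\in\mathcal X.$$

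Thus $\nabla_jf\in K$ for $f\in\mathcal F_n$. Let $J$ be independent of $X$, with $P(J=j)=c_j^2$. Then

$$E|\nabla_Ju|^2=E[uNu],\qquad\nabla_jN=(N+1)\nabla_j.\tag{15}$$

For $u$ and $v$ of bounded degree, we also have

$$E\big|\nabla_J(uv)-u\nabla_Jv-v\nabla_Ju\big|^2\le C\max_jI_j(u)\,E|\nabla_Jv|^2.\tag{16}$$

Indeed, at $J=j$ the remainder is $c_j^{-1}$ times the product of the increments of $u$ and $v$ caused by setting $X_j=x$, centered in $x$. So (16) follows from Hölder's inequality and (14).

Fix a free ultrafilter $\mathcal U$ on the positive integers. In the next three lemmas, limits and $o(1)$ refer to $n\to\infty$ along $\mathcal U$. The $L^2$-bounded sequences $u=(u_n)$, with $\|u\|_{\mathcal U}=\lim\|u_n\|_2$ and with null sequences identified with zero, form a Hilbert space (the ultraproduct). Call such a sequence *flat* if its degree is bounded and $I_j(u_n)\le Cc_{n,j}^2$ for all $n$ and $j$. Let $\mathcal H_d$ be the closure of the flat sequences that are homogeneous of degree $d$. We always use homogeneous representatives of its elements. By (13),

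$$\max_jI_j(u)=o(1)\qquad\text{for }u\in\mathcal H_d.\tag{17}$$

Products of flat sequences are flat by (14), and so are their Hoeffding projections. By continuity, $\Pi_e(uv)\in\mathcal H_e$ whenever $u\in\mathcal H_r$ and $v\in\mathcal H_{r'}$.

For $d\ge1$, call $p\in\mathcal H_d$ *irreducible* if

$$\lim E[puv]=0\qquad\text{for all }u\in\mathcal H_r,\ v\in\mathcal H_{d-r},\ 0<r<d.$$

Decompositions of polynomials into such factors are due to De and Servedio [8] and to Herry, Malicet and Poly [14], and the normality of the factors is in the spirit of de Jong [9]. What we need in addition is their asymptotic independence from their own gradients. For this we adapt the spectral argument of [2] and the approach to independence of [23].

**Lemma 2.5**
Every element of $\mathcal H_d$ is a $\|\cdot\|_{\mathcal U}$-limit of linear combinations of products of irreducible elements, where the degrees in each product add up to at most $d$.

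*Proof*
The case $d=0$ is clear, with the empty product equal to one. For $d\ge1$, the irreducible elements form the orthogonal complement in $\mathcal H_d$ of the elements $\Pi_d(uv)$, with $u,v$ as above. Now

$$\Pi_d(uv)=uv-\sum_{e<d}\Pi_e(uv).$$

The induction hypothesis applies to $u$, $v$ and each $\Pi_e(uv)$, and multiplication in bounded degree is continuous by (14). □

**Lemma 2.6**
If $p$ and $p'$ are irreducible, of degrees $d$ and $d'$, then

$$\big\|\Gamma(p,p')-d\,E[pp']\big\|_2=o(1),\qquad E|\Gamma(p,\nabla_Jp')|^2=o(1).\tag{18}$$

In the second expression, $\Gamma$ acts on each coordinate with $J$ held fixed.

*Proof*
*Step 1.* We show that

$$\|\Pi_e(p^2)\|_2=o(1),\qquad0<e<2d.\tag{19}$$

Choose an orthonormal basis $\chi_0=1,\chi_1,\dots$ of $L^2(\mu)$, and write $p=\sum_\alpha\hat p(\alpha)\chi_\alpha$ in the product basis. Let $|\alpha|$ be the size of the support of $\alpha$. For $|\alpha|=r$ and $|\beta|=d-r$, put $M_r(\alpha,\beta)=\hat p(\alpha+\beta)$ if the supports are disjoint, and $M_r(\alpha,\beta)=0$ otherwise. Identifying functions with their coefficients, we have $E[puv]=\langle u,M_rv\rangle$ for homogeneous $u,v$ of degrees $r,d-r$.

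Let $0<r<d$. We have $\|M_r\|_{HS}\le C\|p\|_2$, and the rows whose index contains $j$ in its support have total squared norm at most $CI_j(p)$. So if $p$ is flat, then $M_rv$ is flat for every $L^2$-bounded sequence $v$. By continuity, $M_rv\in\mathcal H_r$ for every $p\in\mathcal H_d$. Likewise, $M_r^{\top}u\in\mathcal H_{d-r}$.

Let $\lambda$ be the largest singular value of $M_r$, with unit singular vectors $u,v$. Then $\lambda u\in\mathcal H_r$, $\lambda v\in\mathcal H_{d-r}$ and $E[p(\lambda u)(\lambda v)]=\lambda^3$. Irreducibility gives $\lambda=o(1)$, and hence $\|M_rM_r^\top\|_{HS}=o(1)$.

Now let $\gamma$ have support $S$, with $0<|S|<2d$. The expectation $E[\chi_\alpha\chi_\beta\chi_\gamma]$ vanishes unless $\alpha$ and $\beta$ agree outside $S$ and their supports cover $S$. Summing over the common part outside $S$, we get

$$E[p^2\chi_\gamma]=\sum_{r=1}^d\ \sum_{\alpha',\beta'}E[\chi_{\alpha'}\chi_{\beta'}\chi_\gamma]\,(M_rM_r^\top)(\alpha',\beta'),$$

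where $|\alpha'|=|\beta'|=r$ and the union of the two supports is $S$. The expectations on the right are bounded. Each $\gamma$ involves a bounded number of pairs, and each pair occurs for a bounded number of $\gamma$. When $r=d$, the matrix entry is $\hat p(\alpha')\hat p(\beta')$ and the two supports intersect. Therefore

$$\|\Pi_e(p^2)\|_2^2\le C\sum_{r=1}^{d-1}\|M_rM_r^\top\|_{HS}^2+C\sum_jI_j(p)^2.$$

Since $\sum_jI_j(p)=d\|p\|_2^2$, (19) follows from (17).

As $\Gamma(p,p)=\frac12(2d-N)(p^2)$, polarization now gives the first part of (18) when $d=d'$.

*Step 2.* We show that, uniformly over homogeneous $h$ of degree $e<d$,

$$\|\Gamma(p,h)\|_2\le o(1)\|h\|_2.\tag{20}$$

We have $\Gamma(p,h)=\frac12(d+e-N)(ph)$ and $\deg(ph)\le d+e$. The spectral decomposition of $N$ thus gives

$$\|\Gamma(p,h)\|_2^2\le\tfrac12(d+e)\,E[ph\,\Gamma(p,h)].$$

Use exchangeability and the identity $2(ph+p^jh^j)=(p+p^j)(h+h^j)+\Delta_jp\,\Delta_jh$ to obtain

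$$E[ph\,\Gamma(p,h)]=\frac14E[h^2N(p^2)]+\frac18\sum_jE[(\Delta_jp)^2(\Delta_jh)^2].$$

Since $\deg(h^2)<2d$, the first term is $o(1)\|h\|_2^2$ by (19) and (14). The second is at most $C\max_jI_j(p)\|h\|_2^2$. This proves (20). It also gives the first part of (18) when $d\ne d'$, and the second part when $d'\le d$.

*Step 3.* Let $d'>d$. Apply $\frac12(d+d'-1-N)$ to the remainder in (16), with $u=p$ and $v=p'$. This remainder has bounded degree, so (15) gives

$$\nabla_J\Gamma(p,p')=\Gamma(p,\nabla_Jp')+\Gamma(p',\nabla_Jp)+o(1)\qquad\text{in }L^2.$$

The left side is $o(1)$ by (15), because $\Gamma(p,p')$ has bounded degree and tends to zero in $L^2$. The second term on the right is $o(1)$ by Step 2. Hence so is the first. □

**Lemma 2.7**
Let $p_1,\dots,p_m$ be irreducible and orthonormal for $\|\cdot\|_{\mathcal U}$. Put $\mathbf p=(p_l)_{l\le m}$ and $Y=(\nabla_Jp_l)_{l\le m}$. Then $(\mathbf p,Y)$ converges in law to a pair $(\mathbf Z,Y^\infty)$, where $\mathbf Z$ is standard normal in $\mathbb R^m$ and independent of $Y^\infty$.

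*Proof*
The pair is bounded in $L^2$, so it has a limit law along $\mathcal U$. Let $\phi(t,\theta)$ be the characteristic function of this law, let $d_l$ be the degree of $p_l$, and put $\Lambda=\langle t,\mathbf p\rangle+\langle\theta,Y\rangle$. Holding $J$ fixed and using Taylor's formula, we get

$$d_lE[p_le^{i\Lambda}]=E\Gamma(p_l,e^{i\Lambda})=iE[e^{i\Lambda}\Gamma(p_l,\Lambda)]+O\Big(\sum_jE\big[|\Delta_jp_l|(\Delta_j\Lambda)^2\big]\Big).$$

By (14), applied conditionally on $J$, the error is at most $C\max_jI_j(p_l)^{1/2}E[\Lambda^2]=o(1)$. By Lemma 2.6, $\Gamma(p_l,\Lambda)=d_lt_l+o(1)$ in $L^2$. Thus $\partial\phi/\partial t_l=-t_l\phi$, and $\phi(t,\theta)=e^{-|t|^2/2}\phi(0,\theta)$. □

**Theorem 2.3**
Let $(\mathcal X,\rho,\mu)$ be finite as above, and assume (13).

(a) If $f_n\in\mathcal F_n$, then the laws of $f_n(X)$ are tight, and all their weak limit points belong to $\mathcal L$.

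(b) For every $\nu\in\mathcal L$, there are $f_n\in\mathcal F_n$ such that $f_n(X)$ converges in law to $\nu$.

*Proof*
(a) Write $f=(f_n)$. Since $K$ is bounded, $E|f|^2\le E\langle f,Nf\rangle=E|\nabla_Jf|^2\le C$, which gives tightness. Let $\nu$ be the limit along a subsequence, and choose $\mathcal U$ to contain the index set of that subsequence.

*Step 1: polynomial approximation.* The operator $e^{-tN}$ is Markov, so

$$\nabla_je^{-tN}f=e^{-t}e^{-tN}\nabla_jf\in K.$$

Put $u=\sum_{d\le D}e^{-td}\Pi_df$. Its Hoeffding components are flat, and (15) gives, uniformly in $n$,

$$E|u-f|^2\le C(t+1/D),\qquad E\,\mathrm{dist}^2(\nabla_Ju,K)\le Ce^{-2tD}.$$

By Lemma 2.5, we can approximate $u$ by polynomials in irreducible elements, keeping the degree at most $D$. By (15), their gradients approximate $\nabla_Ju$ as well.

Let $t\to0$ and $tD\to\infty$ along a sequence. Only countably many irreducible elements are used, and we orthonormalize them within each degree. We obtain an at most countable orthonormal family $\mathbf p=(p_l)$ of irreducible elements, and polynomial maps $P_i$ into $\mathbb R^k$, each in finitely many variables, such that, as $i\to\infty$,

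$$\|P_i(\mathbf p)-f\|_{\mathcal U}\to0,\qquad\varepsilon_i:=\lim_{\mathcal U}E\,\mathrm{dist}^2(\nabla_JP_i(\mathbf p),K)\to0.\tag{21}$$

Put $Y_l=\nabla_Jp_l$. Repeated use of (16), (17) and (14) shows that

$$\nabla_JP_i(\mathbf p)=\sum_l\partial_lP_i(\mathbf p)Y_l+o(1)\qquad\text{in }L^2.$$

Lemma 2.7 and the portmanteau theorem now give

$$E\,\mathrm{dist}^2\Big(\sum_l\partial_lP_i(\mathbf Z)Y_l^\infty,\,K\Big)\le\varepsilon_i,\qquad\mathbf Z\text{ independent of }Y^\infty.\tag{22}$$

*Step 2: an orthonormal system.* The gradients $Y_l$ have squared norms tending to the degrees of the $p_l$, so they need not be orthonormal. We replace them by

$$\hat Y_l=E[Y_l\,|\,J,X_1,\dots,X_{J-1}].$$

At $J=j$, the variable $c_j\hat Y_l(X_j)$ is the $j$th Doob martingale difference of $p_l$. Hence

$$E\langle\hat Y_l,\hat Y_{l'}\rangle=E[p_lp_{l'}]\to\mathbf 1_{\{l=l'\}}.$$

The family $(\hat Y_l)$ is tight in the product topology. We realize its limit law along $\mathcal U$ by functions $h_l:[0,1]\to V$ under Lebesgue measure.

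The gradient of a flat sequence is bounded in $L^4$, by (14). Since $p_l$ is a limit of flat sequences of the same degree, (15) shows that $|Y_l|^2$ and $|\hat Y_l|^2$ are uniformly integrable along $\mathcal U$. It follows that the $h_l$ are orthonormal in $L^2([0,1];V)$. Moreover, for any finite family of deterministic vectors $\lambda_l\in\mathbb R^k$, the conditional Jensen inequality passes to the limit and gives

$$\int_0^1\mathrm{dist}^2\Big(\sum_l\lambda_lh_l(t),K\Big)dt\le E\,\mathrm{dist}^2\Big(\sum_l\lambda_lY_l^\infty,K\Big).\tag{23}$$

*Step 3: the Brownian functional.* Realize $\mathbf Z$ by $Z_l=\int_0^1\langle h_l(t),dB_t\rangle$, and put $G_i=P_i(\mathbf Z)$. Then $D_tG_i=\sum_l\partial_lP_i(\mathbf Z)h_l(t)$. Because of the independence in (22), we may integrate (23) with $\lambda_l=\partial_lP_i(\mathbf Z)$. This yields

$$E\int_0^1\mathrm{dist}^2(D_tG_i,K)\,dt\le\varepsilon_i.\tag{24}$$

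By Lemma 2.7 and (14), all moments of $\mathbf p$ converge to those of $\mathbf Z$. So (21) shows that $G_i$ converges in $L^2$ to a centered $G$ with law $\nu$. By (24), the derivatives $DG_i$ are bounded in $L^2$. These two facts imply that $G\in\mathbb D^{1,2}$ and that $DG_i\to DG$ weakly [24, Lemma 1.2.3]. The left side of (24) is a convex continuous function of $DG_i$, hence weakly lower semicontinuous. Therefore $D_tG\in K$ almost everywhere.

(b) Let $G$ be as in the definition of $\mathcal L$. Divide $[0,1]$ into $m$ equal intervals $A_1,\dots,A_m$, and let $\zeta\in V^m$ be the vector of increments of $B$ over them. Write $E[G|\zeta]=g_m(\zeta)$. This converges to $G$ in $L^2$ along dyadic $m$. By the chaos expansion, the weak gradient of $g_m$ in its $i$th argument is

$$m\int_{A_i}E[D_tG\,|\,\zeta]\,dt\in K.$$

Let $e_x\in V$ be defined by $\langle e_x,h\rangle=h(x)$. By mollification, $g_m$ has a Lipschitz version which changes by at most $|r|\rho(x,y)$, in the norm $\|\cdot\|$, when $r(e_x-e_y)$ is added to one argument.

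By (13), we can split $\{1,\dots,n\}$ into sets $S_1,\dots,S_m$ with $\sum_{j\in S_i}c_j^2\to1/m$. After centering, the statistic

$$g_m\Big(\sum_{j\in S_1}c_je_{X_j},\ \dots,\ \sum_{j\in S_m}c_je_{X_j}\Big)\tag{25}$$

belongs to $\mathcal F_n$. The vectors $e_{X_j}$ are bounded and centered, with identity covariance. So (25) converges in law to $g_m(\zeta)$, and its mean tends to zero. A diagonal choice of $m=m(n)$ completes the proof. □

For the usual bounded differences property, the restriction to a fixed alphabet can be removed. Let $\mathcal L_q$ be the set $\mathcal L$ for the uniform measure on $q$ points, with $\rho=\mathbf 1_{\{x\ne y\}}$.

**Corollary 2.1**
Assume (13). Consider centered $\mathbb R^k$-valued statistics $f_n(X)$ with

$$\|f_n(x)-f_n(y)\|\le\sum_jc_{n,j}\mathbf 1_{\{x_j\ne y_j\}},$$

where the spaces and laws of the independent variables may depend on $n$ and $j$. The set of their possible weak limit points is the weak closure of $\bigcup_{q\ge2}\mathcal L_q$.

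*Proof*
Every law in this closure occurs, by Theorem 2.3(b) and a diagonal argument. For the converse, metrize weak convergence by

$$\ell(\nu,\nu')=\sum_{i\ge1}2^{-i}\Big|\int\psi_i\,d(\nu-\nu')\Big|,$$

with suitable 1-Lipschitz functions $\psi_i$ bounded by one.

Draw independent copies $X_{j,1},\dots,X_{j,q}$ of each $X_j$, and define a random function on $\{1,\dots,q\}^n$ by $f_n^*(a)=f_n(X_{1,a_1},\dots,X_{n,a_n})$. It has the same difference bounds as $f_n$. For 1-Lipschitz $\psi$, the average of $\psi(f_n^*(a))$ over $a$ has mean $E\psi(f_n(X))$. It changes by at most $c_j/q$ when one $X_{j,r}$ is changed, so its variance is at most $1/q$ by the Efron-Stein inequality.

Apply this to the $\psi_i$ and to the coordinate functions. It follows that some realization of $f_n^*$, after centering, has law within $Cq^{-1/2}$ of the law of $f_n(X)$ in the metric $\ell$, where $C$ depends only on the normed space. By Theorem 2.3(a), every limit point of the latter laws is within $Cq^{-1/2}$ of $\mathcal L_q$. Now let $q\to\infty$. □

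**Remark 2.2.** For a homogeneous statistic $p$ of degree $d$, one has $E[T|X]=\Gamma(p,p)/d$. By Lemma 2.6, the first term in (2) therefore vanishes asymptotically for normalized irreducible statistics. The proof of Theorem 2.3 shows that every sequence $f_n\in\mathcal F_n$ is, along $\mathcal U$, a function of such statistics. Also, when $\|\cdot\|$ is the maximum norm and $c_j=n^{-1/2}$, the theorem identifies the limit of the joint laws of all $k$-tuples of centered 1-Lipschitz observables on $\mathcal X^n$. These are the objects through which Gromov [11, Chapter $3\frac12$] studies limits of metric measure spaces.

### 2.3. Examples

**Example 2.1** (Isoperimetry in powers of a metric space). Let $(\mathcal X,\rho,\mu)$ be a bounded separable metric probability space, for instance a finite connected graph. Let $v$ be the supremum of the variances of its 1-Lipschitz functions, and suppose that $v>0$. Give $\mathcal X^n$ the sum metric, and let $A^r$ be the open $r$-neighborhood of $A$. For fixed $\alpha\in(0,1)$, uniformly in $r>0$,

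$$\inf\{\mu^n(A^r):\mu^n(A)\ge\alpha\}=\Phi\Big(\Phi^{-1}(\alpha)+\frac r{\sqrt{nv}}\Big)+O(n^{-1/2}).$$

Indeed, (10) applied to the distance from $A$ gives $\mu^n(A^r)\ge F_s(F_s^{-1}(\alpha)+r-c)$. The lower bound follows from (11) and $F_s^{-1}(\alpha)=s\Phi^{-1}(\alpha)+O(1)$. For the upper bound, take a sublevel set of $\sum_jh(x_j)$, with $h$ 1-Lipschitz and of nearly maximal variance, and use the classical Berry-Esseen inequality. This settles the range $r\asymp\sqrt n$, which lies below the one treated in [1].

**Example 2.2** (Occupancy and longest common subsequences). Let $W$ be an integer-valued function of $n$ independent variables with all $c_j=1$. Two examples from [10] are the number of empty boxes after $n$ throws and the length of the longest common subsequence of two words of total length $n$. For arbitrary laws of the throws or letters, and with no variance assumption, Theorem 2.2 gives a contraction $g$ with

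$$d_K\big(W,g(\sqrt nZ/2)\big)\le0.6/\sqrt n.$$

We do not assert that $g$ is affine. If $m$ is an integer with $P(W<m)>0$ and $P(W>m)>0$, then (4) with $u=m-1$ and $r=2$ gives

$$\Phi^{-1}\big(P(W\le m)\big)-\Phi^{-1}\big(P(W<m)\big)\ge n^{-1/2}.$$

Thus each integer strictly between the quantiles of two fixed orders in $(0,1)$ has probability at least a constant times $n^{-1/2}$.

**Example 2.3** (Permutation statistics). Lemma 2.2 uses only a coupling of conditional laws. Let $\pi$ be uniform on the permutations of $n\ge2$ points, and suppose that $W=f(\pi)$ changes by at most $c$ under a transposition. Given $\pi(1),\dots,\pi(j-1)$, the conditional laws for two values of $\pi(j)$ are coupled by one transposition, so (7) holds with $\rho=c\mathbf 1_{\{x\ne y\}}$. The induction in Theorem 2.2 therefore applies, with $n-1$ steps. It gives (4), and a coupling with $|W-g(s_0Z)|\le3c/4$, for $s_0=c\sqrt{n-1}/2$. This is an isoperimetric form of Maurey's inequality [18].

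**Example 2.4** (Dependence on the alphabet). For fair bits, $V$ is one-dimensional. Thus $\mathcal L_2$ consists of the laws of the centered functionals $G\in\mathbb D^{1,2}$ of a real Brownian motion with $\|D_tG\|\le1/2$.

Take the Euclidean norm on $\mathbb R^2$. The Gaussian Poincaré inequality gives $E|G|^2\le\max_{h\in K}|h|^2$. This maximum is $1/4$ for $q=2$. It is at most $1/3$ for every $q$, since by Jung's theorem a planar set of diameter one lies in a disc of radius $1/\sqrt3$. Mapping three letters to the vertices of a unit equilateral triangle shows that $N(0,I_2/6)$ belongs to $\mathcal L_3$, and by the bound above it does not belong to $\mathcal L_2$. The law $N(0,I_2/4)$ is not among the limits in Corollary 2.1 for any alphabet, although each of its one-dimensional projections is a limit for fair bits.
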